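# A Direct Comparison of Flow and Miller-Tucker-Zemlin Formulations for the Heterogeneous Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yaman proved that each of her two flow formulations of the heterogeneous vehicle routing problem gives a linear programming bound at least as large as that of the corresponding (unlifted) Miller-Tucker-Zemlin formulation. Her proof goes through the projections of the four relaxations. We prove the same theorem by a linear substitution: the value assigned to a node is the capacity of the vehicle minus the flow that leaves the node. Each Miller-Tucker-Zemlin constraint then follows from a termwise bound on a sum.

**Key words.** Heterogeneous vehicle routing problem – Miller-Tucker-Zemlin constraints – Flow formulations – Linear programming bounds

## 1. Introduction

In the heterogeneous vehicle routing problem (*HVRP*), nodes with known demands are served by trips that leave an origin and return to it. Each trip uses one of several vehicle types, which differ in capacity and fixed cost. We look for a cheapest set of trips that visits every demand node once and overloads no vehicle.

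Yaman [11] studies six formulations of this problem. Four of them control the loads through node variables and Miller-Tucker-Zemlin (MTZ) constraints [7]. The other two use arc flows in the manner of Gavish and Graves [4]. Let $LP_m$ be the linear programming (LP) bound of the $m$th formulation. The comparisons within each family, $LP_1\le LP_2\le LP_3\le LP_4$ and $LP_5\le LP_6$, are obtained in [11] directly, by adding up variables and comparing coefficients. The main comparison, Theorem 4 of [11], is between the families:

$$LP_6\ge LP_4\qquad\text{and}\qquad LP_5\ge LP_3 .$$

Its proof rests on four projection lemmas. The MTZ relaxations are projected using Farkas' lemma and a study of extreme rays, which leads to one inequality for each directed cycle and each directed path. The flow relaxations are projected following Gouveia [5], which leads to generalized large multistar inequalities. The latter are then shown to dominate the former. Related projection results are given by Padberg and Sung [8] for the traveling salesman problem (*TSP*) and by Letchford and Salazar-González [6] for identical vehicles.

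A shorter method is known for the *TSP*. Velednitsky [10] shows that the subtour polytope lies in the MTZ polytope by constructing the node variables from shortest path distances. Angulo and Morán [1] use the same device for parametric MTZ formulations. This method avoids extreme rays, but it still passes through an exponential family of cycle inequalities, which guarantee that the distances exist.

In this paper, we prove Yaman's theorem by giving the node variables as explicit linear functions of a solution of the flow relaxation. The proof looks at one node or one arc at a time. It uses no duality, no shortest paths and no inequalities indexed by paths, cycles or node sets.

Two ingredients come from earlier work. Sherali and Driscoll [9] express the MTZ variable of a *TSP* node as a sum of arc variables, both over the entering arcs and over the leaving arcs. For the *TSP*, our substitution amounts to this familiar relation between positions and flows, and we do not claim it as new. Pairing the load on an arc with the empty space on that arc is the idea behind the two-commodity formulation of Baldacci et al. [2]. What we add is the observation that measuring the node variables from the capacity of the vehicle makes these relations work for fractional solutions with several vehicle types. We are not aware of an earlier proof of Yaman's theorem along these lines.

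Section 2 fixes the notation. Section 3 recalls the two MTZ formulations. Section 4 recalls the two flow formulations and contains the proof. Section 5 comments on the scope of the argument.

## 2. Preliminaries

We follow the notation of [11]. The origin is $0$, the demand nodes form the set $N$, and $N_0=N\cup\{0\}$. Node $i\in N$ has demand $q_i>0$, and $q_0=0$. Vehicle type $k\in K$ has capacity $Q_k$. The largest capacity is $Q_1$, and $q_i\le Q_1$ for all $i\in N$. Let

$$K_i=\{k\in K: q_i\le Q_k\},\qquad A=\{(i,j): i\in N_0,\ j\in N\setminus\{i\},\ q_i+q_j\le Q_1\},$$

$$AK=\{(i,j,k): (i,j)\in A,\ k\in K,\ q_i+q_j\le Q_k\}.$$

No arc enters the origin. If $(i,j,k)\in AK$ and $i\neq0$, then $k\in K_i\cap K_j$.

The four formulations share three families of 0-1 variables. For $i\in N$ and $k\in K_i$, $a_{ik}=1$ means that $i$ is the last demand node of a trip of type $k$, and $b_{ik}=1$ means that $i$ is an earlier node of such a trip. For $(i,j,k)\in AK$, $y_{ijk}=1$ means that a vehicle of type $k$ travels on arc $(i,j)$. We abbreviate

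$$z_{ik}=a_{ik}+b_{ik}.$$

A variable whose indices lie outside its range is read as zero. With this convention, sums over nodes run over $N_0$ and sums over types run over $K$, unless stated otherwise.

Let $C_{ik}$ be the fixed cost of type $k$ plus the cost of returning from $i$ to the origin, and let $c_{ij}$ be the cost of arc $(i,j)$. The common part of the formulations is

$$\min\ \sum_{i\in N}\sum_k C_{ik}a_{ik}+\sum_{(i,j,k)\in AK}c_{ij}y_{ijk} \tag{1}$$

subject to

$$\sum_k z_{ik}=1\qquad \forall i\in N \tag{2}$$

$$\sum_j y_{0jk}=\sum_{i\in N}a_{ik}\qquad \forall k\in K \tag{3}$$

$$\sum_j y_{jik}=z_{ik}\qquad \forall i\in N,\ k\in K_i \tag{4}$$

$$\sum_j y_{ijk}=b_{ik}\qquad \forall i\in N,\ k\in K_i. \tag{5}$$

In the LP relaxation of formulation $HVRP_m$, the variables $a$, $b$ and $y$ take values in $[0,1]$. Its optimal value is $LP_m$.

## 3. Formulations based on Miller-Tucker-Zemlin constraints

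Formulation $HVRP_3$ has a continuous variable $u_i$ for each $i\in N$. It consists of (1)–(5) and

$$u_j\ge u_i+q_j-\sum_k Q_kz_{ik}+\sum_k Q_ky_{ijk}\qquad \forall (i,j)\in A: i\ne0 \tag{6}$$

$$u_i\ge q_i+\sum_j\sum_k q_jy_{jik}\qquad \forall i\in N \tag{7}$$

$$u_i\le\sum_k Q_kz_{ik}\qquad \forall i\in N. \tag{8}$$

Constraints (6) make $u$ increase along a trip by at least the demands served. The lower bounds (7) go back to Desrochers and Laporte [3], and (8) imposes the capacities.

Formulation $HVRP_4$ has a continuous variable $v_{ik}$ for each $i\in N$ and $k\in K_i$. It consists of (1)–(5) and

$$v_{jk}\ge v_{ik}+q_jz_{jk}-Q_kz_{ik}+Q_ky_{ijk}\qquad \forall (i,j,k)\in AK: i\neq0 \tag{9}$$

$$v_{ik}\ge q_iz_{ik}+\sum_j q_jy_{jik}\qquad \forall i\in N,\ k\in K_i \tag{10}$$

$$v_{ik}\le Q_kz_{ik}\qquad \forall i\in N,\ k\in K_i. \tag{11}$$

In [11], constraints (6)–(8) are numbered (17), (18) and (11), and constraints (9)–(11) are numbered (20)–(22).

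## 4. Flow Formulations

Formulation $HVRP_5$ has a variable $f_{ij}$ for the load carried on each arc $(i,j)\in A$. It consists of (1)–(5) and

$$\sum_j f_{ji}-\sum_j f_{ij}=q_i\qquad\forall i\in N \tag{12}$$

$$\sum_k q_jy_{ijk}\le f_{ij}\le\sum_k (Q_k-q_i)y_{ijk}\qquad\forall (i,j)\in A. \tag{13}$$

Formulation $HVRP_6$ has a separate load $g_{ijk}$ for each $(i,j,k)\in AK$. It consists of (1)–(5) and

$$\sum_j g_{jik}-\sum_j g_{ijk}=q_iz_{ik}\qquad\forall i\in N,\ k\in K_i \tag{14}$$

$$q_jy_{ijk}\le g_{ijk}\le (Q_k-q_i)y_{ijk}\qquad\forall (i,j,k)\in AK. \tag{15}$$

These are constraints (46)–(51) of [11].

### 4.1. LP Relaxations

The intended value of $u_i$ is the demand served up to and including node $i$. In an integer solution, this is the total demand of the trip minus the load leaving $i$. A fractional solution does not specify the total demand of a trip through $i$, but it does specify a capacity, $\sum_kQ_kz_{ik}$. We use this capacity in place of the total demand. In an integer solution, the change only adds the same constant to all nodes of a trip, and $u_i$ becomes the empty space in the vehicle when it leaves $i$.

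**Theorem 1** (Yaman [11, Theorem 4])**.** *$LP_6\ge LP_4$ and $LP_5\ge LP_3$. More precisely:*

*(i) If $(a,b,y,g)$ is feasible for the LP relaxation of $HVRP_6$, then $(a,b,y,v)$ is feasible for that of $HVRP_4$, where*

$$v_{ik}=Q_kz_{ik}-\sum_l g_{ilk}\qquad\forall i\in N,\ k\in K_i.$$

*(ii) If $(a,b,y,f)$ is feasible for the LP relaxation of $HVRP_5$, then $(a,b,y,u)$ is feasible for that of $HVRP_3$, where*

$$u_i=\sum_kQ_kz_{ik}-\sum_l f_{il}\qquad\forall i\in N.$$

*Proof.* (i) Let $h_{ijk}=Q_ky_{ijk}-g_{ijk}$ be the empty space of type $k$ on arc $(i,j)$. By (15), $g_{ijk}\ge0$ and $h_{ijk}\ge q_iy_{ijk}\ge0$. For $i\in N$ and $k\in K_i$, equations (4) and (14) give

$$\sum_l h_{lik}=Q_kz_{ik}-\sum_l g_{lik}=Q_kz_{ik}-\sum_l g_{ilk}-q_iz_{ik}=v_{ik}-q_iz_{ik}.$$

So we have the two identities

$$v_{ik}-q_iz_{ik}=\sum_l h_{lik},\qquad Q_kz_{ik}-v_{ik}=\sum_l g_{ilk}.$$

The first gives (10), since $h_{lik}\ge q_ly_{lik}$. The second gives (11), since $g\ge0$. For $(i,j,k)\in AK$ with $i\ne0$, add the first identity at $j$ to the second at $i$, and keep only the terms of arc $(i,j)$:

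$$(v_{jk}-q_jz_{jk})+(Q_kz_{ik}-v_{ik})=\sum_l h_{ljk}+\sum_l g_{ilk}\ \ge\ h_{ijk}+g_{ijk}=Q_ky_{ijk}.$$

This is (9).

(ii) The steps are the same. Let $h_{ij}=\sum_kQ_ky_{ijk}-f_{ij}$. By (13), $f_{ij}\ge0$ and $h_{ij}\ge\sum_kq_iy_{ijk}\ge0$. By (4) and (12), $\sum_l h_{li}=\sum_kQ_kz_{ik}-\sum_l f_{il}-q_i$ for $i\in N$. Hence

$$u_i-q_i=\sum_l h_{li},\qquad \sum_kQ_kz_{ik}-u_i=\sum_l f_{il}.$$

The first identity gives (7) and the second gives (8). For $(i,j)\in A$ with $i\neq0$,

$$(u_j-q_j)+\Big(\sum_kQ_kz_{ik}-u_i\Big)=\sum_l h_{lj}+\sum_l f_{il}\ \ge\ h_{ij}+f_{ij}=\sum_kQ_ky_{ijk},$$

which is (6).

In both cases $(a,b,y)$ is unchanged, so (2)–(5) still hold and the objective (1) has the same value. The two inequalities between the bounds follow. $\square$

## 5. Concluding Remarks

We have shown that a linear map sends each flow relaxation into the corresponding MTZ relaxation and fixes $(a,b,y)$. Thus we recover the inclusion of the projections established in [11], as well as the comparison of the optimal values. In particular, the comparison holds for any objective in $(a,b,y)$, and it persists when the same inequalities in $(a,b,y)$ are added to both formulations.

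The proof also shows what the MTZ constraints discard. At the point constructed above, the slack of constraint (6) for arc $(i,j)$ is exactly the empty space on the other arcs entering $j$ plus the load on the other arcs leaving $i$.

Our argument does not describe the projections themselves. Those descriptions, Lemmas 1–4 of [11], are of independent interest. Like the original theorem, Theorem 1 concerns the MTZ formulations before lifting, and it makes no claim about the lifted formulations of [11, Section 3.3].
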